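# Limits for multiple quantum channel discrimination from weak Bell measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrimination of quantum channels is hard to analyze because each probe may depend on all the earlier outputs. Zhuang and Pirandola reduced this problem to state discrimination for any finite ensemble of channels with finite input dimension $d\ge2$. They showed that the error probability after $u$ adaptive rounds is at least the Helstrom limit for $uM$ copies of the Choi matrices, minus a simulation term that can be taken to be $ud(d-1)/M$. Their proof rests on the performance of port-based teleportation. We give a short and self-contained proof of their theorem with the same constants. The Choi matrices are consumed one at a time by a weak Bell measurement on two qudits, and the error is controlled by a scalar recursion. No collective measurement, fidelity estimate or symmetry argument is needed.

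---

The optimal discrimination of quantum states is a single optimization over measurements [1]. For quantum channels one must also choose the probes, and adaptive choices can be strictly better than non-adaptive ones [2]. A general limit for two channels was obtained by Pirandola, Laurenza, Lupo and Pereira [3], who replaced each use of the channel by $M$ copies of its Choi matrix. Zhuang and Pirandola [4] extended this limit to any number of channels with arbitrary priors. Bounds in terms of other quantities were later found in Refs. [5,6].

The proof in Ref. [4] combines channel simulation, protocol stretching and a continuity bound for the Helstrom limit. Its difficult ingredient is quoted from Ref. [3]: port-based teleportation (PBT) [7] with $M$ ports has diamond-norm error at most $2d(d-1)/M$. The usual analysis of PBT estimates the fidelity of a square-root measurement on $M+1$ qudits [7,8], and then uses unitary covariance to pass to the diamond norm [3,9]. The simplest alternative we know is due to Anshu and Nguyen [10], building on Ref. [11]. It uses a collective reflection, a second-moment estimate and, again, covariance. For general $d$, the estimates of Refs. [7,8,10] correspond to the error $2(d^2-1)/M$, which is too large to give the constant stated in Ref. [4].

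In this paper we prove the theorem of Ref. [4], including its constant, without quoting any result on PBT. We attempt to teleport the probe through one Choi matrix at a time, with a measurement of small strength $b$. An attempt succeeds with probability of order $b$, while the damage to the probe is only of order $b^2$. We can therefore keep trying, and pass the untouched copies on to the next round.

Several ingredients have precedents. Post-selected teleportation through a Choi matrix is the programmable gate of Nielsen and Chuang [12]. Weak interactions with successive copies of a program state underlie density matrix exponentiation [13] and wave matrix Lindbladization [14]. The reuse of ports in PBT was studied in Ref. [15]. For the first round we use a standard form of remote state preparation [16,17]. Our contribution is the weak-measurement recursion of Lemmas 1 and 2, and its use in proving the theorem.

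*Preliminaries.*— For states $\rho_n$ with priors $p_n$, the Helstrom limit is

$$
P_H(\{\rho_n,p_n\})=1-\max_{\{\Pi_n\}}\sum_n p_n\operatorname{Tr}(\Pi_n\rho_n),
\tag{1}
$$

where the maximum is over all measurements. Let $\mathcal E$ be a channel from a probe $S$ of finite dimension $d\ge2$ to an output $B$. Let $\zeta$ be the projector on $|\zeta\rangle=d^{-1/2}\sum_i|i,i\rangle$. The Choi matrix $\rho_{\mathcal E}=(\mathcal E\otimes\mathcal I)(\zeta)$ is a state of $B$ and a $d$-dimensional idler $C$. If $\rho$ is a joint state of a memory $R$ and the probe, we write $\mathcal E(\rho)$ for $(\mathcal I_R\otimes\mathcal E)(\rho)$. Inequalities between operators refer to the positive semidefinite order.

For $0\le b\le d^{-2}$, the *weak Bell measurement* of strength $b$ acts on $SC$ with Kraus operators

$$
K_0=I-d^2b\,\zeta,\qquad K_1=d\sqrt q\,\zeta,\qquad q:=2b-d^2b^2 .
\tag{2}
$$

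Since $\zeta^2=\zeta$, we have $K_0^2+K_1^2=I$. On outcome $1$ we keep $RB$, and on outcome $0$ we keep $RS$. The effect of this measurement is described by the following lemma (proof in Sec. I of the Supplementary Material).

**Lemma 1.** *Apply the weak Bell measurement to $\rho\otimes\rho_{\mathcal E}$, where $\rho$ is any state of $RS$. The unnormalized states kept on outcomes $1$ and $0$ satisfy*

$$
\sigma_1=q\,\mathcal E(\rho),\qquad \sigma_0\ge(1-b)^2\rho .
\tag{3}
$$

Thus the channel is either applied exactly or the probe is returned intact, apart from a remainder of weight

$$
1-q-(1-b)^2=(d^2-1)b^2 .
\tag{4}
$$

*Adaptive protocols and sequential simulation.*— A *$k$-round sequence* is a map

$$
\mathcal P_{\mathcal E}=\Lambda_k\circ\mathcal E\circ\cdots\circ\Lambda_1\circ\mathcal E ,
\tag{5}
$$

which is the identity for $k=0$. The $\Lambda_j$ are arbitrary channels that do not depend on $\mathcal E$. They act on the last output and on a memory of any size, which also stores any intermediate measurement results. The next lemma, proved in Sec. II by iterating Lemma 1, simulates the whole sequence from a common stock of Choi matrices.

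**Lemma 2.** *For every $k$-round sequence and every integer $N\ge1$ there is a channel $\mathcal S$ such that, for all $\mathcal E$ and all input states $\rho$,*

$$
\mathcal S(\rho\otimes\rho_{\mathcal E}^{\otimes N})\ge(1-\epsilon_{k,N})\,\mathcal P_{\mathcal E}(\rho),
\qquad
\epsilon_{k,N}:=(d^2-1)\frac{k(k+1)}{2N}.
\tag{6}
$$

A $u$-round adaptive protocol applies a $u$-round sequence to a fixed state $\psi$ of $RS$ and measures the output $\rho_{\mathcal E,u}$. By enlarging the memory we may take $\psi$ to be pure. We now simulate this output from $uM$ Choi matrices.

The first round is cheap because its input is known. Write $|\psi\rangle=\sum_i X|i\rangle\otimes|i\rangle$ with $X:C\to R$. Since $\operatorname{Tr}X^\dagger X=1$, we have $X^\dagger X\le I$, so $X$ is one Kraus operator of a measurement on the idler. This outcome gives

$$
X\rho_{\mathcal E}X^\dagger=\mathcal E(\psi)/d .
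\tag{7}
$$

Perform this measurement on $M$ copies and keep the first success, or a fixed state if there is none. With probability $1-(1-1/d)^M$ we obtain exactly $\mathcal E(\psi)$, to which we apply $\Lambda_1$.

If $u\ge2$, we simulate the remaining rounds by Lemma 2 with $k=u-1$ and $N=(u-1)M$. Using $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$, we obtain a channel $\Lambda$, independent of $\mathcal E$, such that

$$
\Lambda(\rho_{\mathcal E}^{\otimes uM})\ge(1-\eta)\,\rho_{\mathcal E,u},
\qquad
\eta:=\begin{cases}(1-1/d)^M, & u=1,\\[4pt] (1-1/d)^M+\dfrac{u(d^2-1)}{2M}, & u\ge2.\end{cases}
\tag{8}
$$

*Ultimate bounds.*— The theorem of Ref. [4] has a channel-dependent form and a uniform form. To state the first, fix any channel $\mathcal T^M$ that maps a probe and $M$ Choi matrices to an output $B$, for instance PBT. Define

$$
\mathcal E^M(\rho):=\mathcal T^M(\rho\otimes\rho_{\mathcal E}^{\otimes M}),\qquad
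\Delta_{\mathcal E,M}:=\|\mathcal E-\mathcal E^M\|_\diamond=\sup_{\rho}\|\mathcal E(\rho)-\mathcal E^M(\rho)\|_1 ,
\tag{9}
$$

where the supremum is over states of the probe and an arbitrary memory. We can now state the result (proof in Sec. III).

**Theorem 1** (Zhuang and Pirandola [4]). *Let $\{\mathcal E_n\}_{n=0}^{m-1}$ be $m\ge2$ channels with finite input dimension $d\ge2$ and arbitrary priors $p_n$. Let $P_u$ be the infimum of the error probability over all $u$-round adaptive protocols. For all integers $u,M\ge1$,*

$$
P_u\ge P_H(\{\rho_{\mathcal E_n}^{\otimes uM},p_n\})-\frac u2\,\overline\Delta_M,
\qquad \overline\Delta_M:=\sum_np_n\Delta_{\mathcal E_n,M},
\tag{10}
$$

*and*

$$
P_u\ge P_H(\{\rho_{\mathcal E_n}^{\otimes uM},p_n\})-\frac u2\,\delta_{M,d},
\qquad \delta_{M,d}:=\frac{2d(d-1)}{M}.
\tag{11}
$$

Eq. (10) is the easy part, since it makes no claim that an accurate simulation exists. We prove it by the replacement argument of Refs. [3,4], applied directly to the success probability so that no continuity lemma is needed. Eq. (11) is where Ref. [4] invokes the error estimate for PBT. We obtain it from Eq. (8), and we neither use nor reprove that estimate. The proof also gives a slightly stronger statement.

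**Corollary 1.** *Under the assumptions of Theorem 1, the term $u\delta_{M,d}/2$ in Eq. (11) may be lowered to the quantity $\eta$ of Eq. (8).*

*Conclusions.*— We have derived the Choi-matrix limit for the adaptive discrimination of channels with finite input dimension from one two-qudit calculation and one induction. The simulation is controlled by an operator inequality that holds for every input and is preserved by all later operations. This is why no conversion from fidelity to diamond norm is required. Since Eq. (8) does not involve the final measurement, it applies equally to adaptive protocols with other goals, such as parameter estimation.

---

## Supplementary Material

This supplement contains the proofs deferred from the main text. Section I proves Lemma 1, Sec. II proves Lemma 2, and Sec. III proves Theorem 1 together with Corollary 1.

### I. Proof of Lemma 1

Write $\rho=\sum_{ij}\rho_{ij}\otimes|i\rangle\langle j|_S$ and $\rho_{\mathcal E}=d^{-1}\sum_{ij}\mathcal E(|i\rangle\langle j|)\otimes|i\rangle\langle j|_C$. On outcome $1$ we keep

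$$
\sigma_1=d^2q\,\langle\zeta|_{SC}\,(\rho\otimes\rho_{\mathcal E})\,|\zeta\rangle_{SC}
=q\sum_{ij}\rho_{ij}\otimes\mathcal E(|i\rangle\langle j|)=q\,\mathcal E(\rho).
$$

On outcome $0$ we discard $B$, which leaves the idler in the state $I/d$. Write $K_0=(1-b)I+bZ$ with $Z:=I-d^2\zeta$. Since $\operatorname{Tr}_C\zeta=I/d$, we have $\operatorname{Tr}_CZ=0$. The terms linear in $Z$ therefore vanish, and

$$
\sigma_0=\frac1d\operatorname{Tr}_C\big[K_0(\rho\otimes I_C)K_0\big]
=(1-b)^2\rho+\frac{b^2}{d}\operatorname{Tr}_C\big[Z(\rho\otimes I_C)Z\big]\ge(1-b)^2\rho .\qquad\blacksquare
$$

### II. Proof of Lemma 2

We use induction on $N$, for all sequences at once. If $k=0$, we discard the Choi matrices. If $\epsilon_{k,N}\ge1$, any channel with the correct output system will do. These two cases cover $N=1$.

Assume the lemma for $N$ copies, and suppose that we have $N+1$. We may assume $k\ge1$ and $\epsilon_{k,N+1}<1$. Then $N+1>(d^2-1)k$, so $N\ge(d^2-1)k$. In particular $N\ge k$, and

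$$
b:=\frac{k}{N+k}\le\frac1{d^2}
$$

is an allowed strength. Define $\mathcal S$ by performing the weak Bell measurement of strength $b$ with one copy, and continuing as follows.

- On outcome $1$, apply $\Lambda_1$ and simulate the last $k-1$ rounds with the other $N$ copies.
- On outcome $0$, simulate all $k$ rounds with the other $N$ copies.

This channel depends on neither $\mathcal E$ nor $\rho$. Channels preserve operator inequalities, so Lemma 1 and the induction hypothesis show that its output is at least $w\,\mathcal P_{\mathcal E}(\rho)$, where

$$
w=q\,(1-\epsilon_{k-1,N})+(1-b)^2(1-\epsilon_{k,N}).
$$

We now use Eq. (4), its consequence $q+(1-b)^2\le1$, and the identity $\epsilon_{k,N}=\epsilon_{k-1,N}+(d^2-1)k/N$. They give

$$
\begin{aligned}
1-w&\le\epsilon_{k-1,N}+(d^2-1)\Big[b^2+(1-b)^2\frac kN\Big]\\
&=(d^2-1)\,k\,\Big[\frac{k-1}{2N}+\frac1{N+k}\Big]\\
&\le(d^2-1)\,k\,\frac{k+1}{2(N+1)}=\epsilon_{k,N+1}.
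\end{aligned}
$$

The last inequality holds for $1\le k\le N$ because the bracket in the second line is convex in $k$ and equals $(k+1)/[2(N+1)]$ at both $k=1$ and $k=N$. $\blacksquare$

### III. Proof of Theorem 1 and Corollary 1

Fix a $u$-round protocol with final measurement $\{\Pi_n\}$ and success probability

$$
s=\sum_np_n\operatorname{Tr}(\Pi_n\rho_{\mathcal E_n,u}).
$$

Abbreviate $P_H:=P_H(\{\rho_{\mathcal E_n}^{\otimes uM},p_n\})$. By Eq. (1), any procedure that guesses $n$ from $uM$ Choi matrices succeeds with probability at most $1-P_H$. Since the protocol is arbitrary, it suffices to prove each bound with $1-s$ in place of $P_u$.

*Channel-dependent form.* Replace the $u$ uses of $\mathcal E_n$ by $\mathcal E_n^M$, one at a time. Two consecutive protocols feed the same state into the replaced use and process its output in the same way. By Eq. (9), their probabilities of announcing $n$ differ by at most $\Delta_{\mathcal E_n,M}/2$. The last protocol has access only to $uM$ Choi matrices. Averaging over $n$ gives

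$$
1-P_H\ge s-u\overline\Delta_M/2 ,
$$

which proves Eq. (10).

*Uniform form.* Apply the channel $\Lambda$ of Eq. (8) to the Choi matrices and measure $\{\Pi_n\}$. This gives

$$
1-P_H\ge(1-\eta)s\ge s-\eta .
$$

Eq. (11) and Corollary 1 both follow once we check that $\eta\le ud(d-1)/M$. By Bernoulli's inequality,

$$
(1-1/d)^{-M}=\Big(1+\frac1{d-1}\Big)^M\ge\frac M{d-1},
$$

so $(1-1/d)^M\le(d-1)/M$. This settles $u=1$. For $u\ge2$ we have $1\le u(d-1)/2$, and hence

$$
\eta\le\frac{d-1}{M}\Big[1+\frac{u(d+1)}2\Big]\le\frac{ud(d-1)}{M}=\frac u2\,\delta_{M,d}.\qquad\blacksquare
$$
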